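# Exact tail conditions for segmenting piecewise quantile autoregressions with an unknown number of breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aue, Cheung, Lee and Zhong fit piecewise quantile autoregressions by minimum description length. They prove consistency of the relative break locations when the number of breaks is known and the variance is finite. We determine when the same criterion also finds the number of breaks. For regimes with a finite mean and regular conditional densities, it does so if and only if every regime satisfies $E\min(y_t^2,x^2)=o(\log x)$. The orders are then estimated consistently, and the errors of the break dates are bounded in probability. A finite variance makes the selection strongly consistent. If the number of breaks is known, a finite mean suffices to locate them, and no lower moment does. Finally, for nonnegative regimes with changing slopes, a self-weighted criterion is strongly consistent without any moment or stationarity condition.

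## 1. Introduction

Long time series rarely follow one stationary law, and a change in their dynamics may affect some conditional quantiles while leaving the conditional mean untouched. The quantile autoregressions of Koenker and Xiao [16] suit such data because their coefficients depend on the quantile level. They can be stationary and yet explosive in the upper quantiles. This feature produces power-law tails even when all coefficient functions are bounded.

Aue *et al.* [3] proposed to segment a series into quantile autoregressions with a minimum description length (MDL) criterion, building on [8] and [2]. Their Theorem 4.1 gives almost sure convergence of the relative break locations. It assumes that the number of breaks is known and that the regimes are stationary with finite variance, and it provides no rate. The case of an unknown number of breaks, for which the criterion was designed, is left open there.

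Consistency of MDL for the number of breaks was proved by Davis and Yau [9] for smooth likelihoods and by Davis *et al.* [7] for linear autoregressions. Neither result covers the check loss. For that loss, Bai [4] and Oka and Qu [18] obtained rates and limit laws for break dates. The number of breaks is found by testing in [18], and with a penalty growing like a power of the sample size in [6]. Piecewise constant quantiles of independent data are treated in [13]. In another direction, Akashi *et al.* [1] test for a break in a stable linear autoregression without moments. Horváth and Trapani [12] test for a break in a first-order random coefficient autoregression that may be nonstationary and whose coefficients have four moments. To our knowledge, no necessary and sufficient condition for consistent segmentation of quantile autoregressions was known.

We give such a condition for the unmodified criterion of [3]. It is slightly weaker than a finite variance. The obstruction comes from the random slopes: they keep the Hessian of the expected loss finite while the score is heavy tailed, so that a spurious break can save more than its logarithmic cost. We also find the order of moment needed when the number of breaks is known, and we show that self-weighting removes both restrictions in a large class of models.

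On the technical side, the comparison of overfitted and merged segmentations follows [7, 9]. We use Knight's identity [15], Pollard's convexity argument [19], Gordin's martingale approximation (see [11]) and the device of Pólya peaks (see [5]). Self-weighting is due to Ling [17], and our treatment of nonstationary regressors adapts the block small-ball idea of Simchowitz *et al.* [21].

Section 2 collects the conditions on a single regime, and Section 3 defines the model and the criteria. The results are stated in Section 4 and discussed in Section 5. The Appendix contains the proofs.

## 2. Quantile autoregressions

Let $(u_t:t\in\mathbb Z)$ be independent and uniform on $(0,1)$, and let $\mathcal F_t=\sigma(u_s:s\le t)$. Fix a maximal order $d\ge1$ and put $X_t=(1,y_{t-1},\dots,y_{t-d})'$. A quantile autoregression with coefficient function $\theta=(\theta_0,\dots,\theta_d)'$ satisfies
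$$y_t=X_t'\theta(u_t).\tag{2.1}$$
With $W_t=(y_t,\dots,y_{t-d})'$, this reads $W_t=A(u_t)W_{t-1}+\theta_0(u_t)\iota$. Here $\iota$ is the first unit vector and $A(u)$ is the companion matrix with first row $(\theta_1(u),\dots,\theta_d(u),0)$. Our moment condition of order $r>0$ is the following.

**(M$_r$)** $E|\theta(u_1)|^r<\infty$, and $E\|A(u_s)\cdots A(u_1)\|^r\to0$ as $s\to\infty$.

By submultiplicativity the convergence is geometric. Backward iteration then yields a causal, stationary and ergodic solution with $E|y_t|^r<\infty$. The next two conditions refer to this solution and to a fixed level $\tau\in(0,1)$.

**(Q)** Almost surely, $u\mapsto X_t'\theta(u)$ is strictly increasing. Moreover, $|\theta(u)-\theta(\tau)|=O(|u-\tau|)$ as $u\to\tau$.

**(H)** Given $X_t=x$, the error $y_t-X_t'\theta(\tau)$ has a density $f(\cdot|x)$ that is continuous at zero and bounded by $\bar f(x)$, where $E\{\bar f(X_t)|X_t|^2\}<\infty$.

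Condition (H) makes the Hessian $H=E\{f(0|X_t)X_tX_t'\}$ finite. It is used only to prove necessity.

The setting of [3] comprises monotonicity, conditional densities, a finite variance and a nonsingular Hessian. These assumptions imply (M$_2$) and (Q), as the next statement shows.

**Proposition 2.1.** *Let (2.1) have a causal stationary solution with finite variance for which $u\mapsto X_t'\theta(u)$ is almost surely strictly increasing. Then (M$_2$) holds. If, in addition, the conditional distribution function has derivative $f(0|X_t)$ at its $\tau$th quantile and $H$ is nonsingular, then (Q) holds.*

## 3. Piecewise quantile autoregressions

### 3.1. The model

Let $0=\lambda_0^0<\dots<\lambda^0_{m^0+1}=1$, $k_j^0=\lfloor\lambda_j^0n\rfloor$ and $T_j=\{k_{j-1}^0+1,\dots,k_j^0\}$. The case $m^0=0$ is allowed. Starting from fixed, observed initial values, the data follow
$$y_t=X_t'\theta_j(u_t),\qquad t\in T_j,\quad j=1,\dots,m^0+1,\tag{3.1}$$
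where now $\theta_j=(\theta_{j,0},\dots,\theta_{j,d})'$ is the coefficient function of regime $j$. The same sequence $(u_t)$ is used for all $n$, and the recursion is not restarted at a break. We write $y_{j,t}$, $X_{j,t}$ and $W_{j,t}$ for the stationary solution of regime $j$.

Put $\beta_j=\theta_j(\tau)$. The order $p_j^0$ is the largest $i\ge1$ with $\beta_{j,i}\ne0$, or zero if there is none. The breaks are assumed to be visible at level $\tau$:
$$\beta_j\ne\beta_{j+1},\qquad j=1,\dots,m^0.\tag{3.2}$$
This requirement is implicit in [3].

### 3.2. Model selection with the check loss

Let $\rho(z)=z\{\tau-\mathbf 1(z<0)\}$. A candidate model consists of breaks $k_1<\dots<k_m$, the resulting segments $J_1,\dots,J_{m+1}$, and orders $0\le p_i\le d$. The criterion of [3] is
$$\mathrm{MDL}=\mathrm{pen}+\sum_{i=1}^{m+1}\min_{b_i}\sum_{t\in J_i}\rho(y_t-X_t'b_i),\tag{3.3}$$
where the coordinates of $b_i$ beyond lag $p_i$ vanish and
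$$\mathrm{pen}=\log_2m+(m+1)\log_2n+\sum_i\log_2p_i+\sum_i\frac{p_i+1}2\log_2|J_i|.$$
We read $\log_20$ as $0$. As in [3], a model is *admissible* if $m\le M_0$ and all $|J_i|\ge\epsilon n$. We take $M_0\ge m^0$ and $0<3\epsilon<\min_j(\lambda_j^0-\lambda_{j-1}^0)$. Let $(\hat m,\hat k,\hat p)$ minimize (3.3) over the admissible models. If $m^0$ is known, the minimization is restricted to $m=m^0$.

### 3.3. Model selection with a self-weighted loss

Criterion (3.3) comes from an asymmetric Laplace likelihood of unit scale. If the scale is taken to be $\gamma_n|X_t|$ and a term common to all models is dropped, one obtains
$$\mathrm{MDL}^w=\mathrm{pen}+\sum_{i=1}^{m+1}\min_{|b_i|\le B_n}\sum_{t\in J_i}\frac{\rho(y_t-X_t'b_i)}{\gamma_n|X_t|}.\tag{3.4}$$
Here $b_i$ again has order $p_i$. We require, for large $n$,
$$B_n\ge\max(1,|\beta_1|,\dots,|\beta_{m^0+1}|),\qquad B_n=o(\gamma_n),\qquad\gamma_n=O(\log n).\tag{3.5}$$
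The choice $\gamma_n=\log\log n$, $B_n=\gamma_n^{1/2}$ always qualifies. Let $(\tilde m,\tilde k,\tilde p)$ minimize (3.4) over all models, with no restriction on $m$ or on the segment lengths.

## 4. Large sample results

Put $v_j(x)=E\min(y_{j,0}^2,x^2)$. The decisive condition is
$$v_j(x)=o(\log x)\qquad(x\to\infty).\tag{4.1}$$
Below, "eventually" means almost surely for all sufficiently large $n$.

**Theorem 4.1.** *Assume (3.2), and let every regime satisfy (M$_1$) and (Q).*

*(a) If $m^0$ is known, then $\hat k_j/n\to\lambda_j^0$ almost surely and $\hat k_j-k_j^0=O_P(1)$ for all $j$.*

*(b) If $m^0$ is unknown, then $\hat m\ge m^0$ eventually. If every regime also satisfies (4.1), then*
$$P(\hat m=m^0,\ \hat p=p^0)\to1,$$
*and on this event $\max_j|\hat k_j-k_j^0|=O_P(1)$.*

*(c) If $m^0$ is unknown and every regime satisfies (M$_2$), then $\hat m=m^0$ and $\hat p=p^0$ eventually, and $\hat k_j/n\to\lambda_j^0$ almost surely.*

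The tail condition cannot be weakened.

**Theorem 4.2.** *Let the assumptions of Theorem 4.1 hold, with $m^0$ unknown and $M_0>m^0$. If some regime satisfies (H) and violates (4.1), then $\limsup_nP(\hat m>m^0)>0$. Consequently, if all regimes satisfy (H),*
$$P(\hat m=m^0)\to1\quad\Longleftrightarrow\quad\text{(4.1) holds for every }j.$$

Theorem 4.1 extends to several quantiles. In contrast to Corollary 4.1 of [3], the breaks and orders need not be common to all of them.

**Corollary 4.1.** *Consider a sum of the criteria (3.3) at $\tau_1,\dots,\tau_L$ with fixed positive weights. Assume (M$_1$), assume (Q) at each level, and let every break be visible at one or more of the levels. Then the conclusions of Theorem 4.1 hold, with $p_j^0$ the largest order of regime $j$ over these levels.*

For first-order regimes the boundary is explicit.

**Corollary 4.2.** *Assume (3.2) and $M_0>m^0$. For every $j$, let $\theta_{j,i}\equiv0$ for $i\ge2$, and let $\theta_{j,0},\theta_{j,1}\in C^1[0,1]$ have positive derivatives, with $\theta_{j,0}(0)\ge0$, $\theta_{j,1}(0)>0$ and $\int_0^1\theta_{j,1}<1$. Put $\mu=\max_j\int_0^1\theta_{j,1}^2$.*

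*(a) If $\mu<1$, then $\hat m=m^0$ eventually.*

*(b) If $\mu=1$, then $\limsup_nP(\hat m>m^0)>0$.*

*(c) If $\mu>1$, then $P(\hat m>m^0)\to1$.*

For example, $y_t=u_t+(0.1+1.6u_t)y_{t-1}$ has a stationary solution with finite mean, but $\mu>1$. On this process the criterion reports a break with probability tending to one.

The first moment in Theorem 4.1(a) cannot be replaced by a lower one.

**Proposition 4.1.** *Let $0<\kappa<1$, $\tau=1/2$, $d=1$, $m^0=1$, $\lambda_1^0=1/2$, $y_0=0$ and $\theta_j(u)=((1-u)^{-1/\kappa},u/(2j))'$ for $j=1,2$. Then (Q), (3.2) and (M$_r$) hold for all $r<\kappa$. Nevertheless, with $m^0$ known, $\liminf_nP(\hat k_1\le0.4n)>0$.*

Both examples belong to the following class, which imposes neither moments nor stability.

**(N)** The initial values are nonnegative. For every $j$, the functions $\theta_{j,0},\dots,\theta_{j,p_j^0}$ are nonnegative and strictly increasing, the other coordinates vanish, and $|\theta_j(u)-\beta_j|=O(|u-\tau|)$ as $u\to\tau$.

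Write $|b|_*=\max_{1\le i\le d}|b_i|$ for the size of the slopes of $b=(b_0,\dots,b_d)'$.

**Theorem 4.3.** *Assume (N), (3.5) and $|\beta_j-\beta_{j+1}|_*>0$ for $j=1,\dots,m^0$. Let the break dates depend on $n$ in any way such that $\Delta_n=\min_j|T_j|$ satisfies $\Delta_n/(\gamma_n\log n)\to\infty$. Then, for some constant $C$, eventually*
$$\tilde m=m^0\qquad\text{and}\qquad\max_j|\tilde k_j-k_j^0|\le CB_n\log n.$$
*If $\Delta_n\ge n^c$ for some $c>0$, then also $\tilde p=p^0$ eventually.*

Stationary and explosive regimes may thus alternate, and the spacing need only exceed $\log n$ by a slowly diverging factor.

In this generality the slope condition cannot be replaced by (3.2). Take $y_0=0$ and $y_t=1+u_t+(2+u_t)y_{t-1}$, and let the intercept rise by one after time $n/2$. The conditional laws with and without this break have total variation distance $1/(1+y_{t-1})\le2^{1-t}$. Summing over $t>n/2$ shows that no procedure can detect the break.

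## 5. Conclusions

Under (M$_1$), (Q) and (H), the criterion of [3] estimates the number of visible breaks consistently exactly when (4.1) holds. This condition can fail for regimes with bounded coefficient functions. When the regimes are nonnegative and the slopes change, self-weighting restores consistency and makes stationarity unnecessary. All results concern exact minimizers and a fixed number of breaks. A growing number of breaks and the finite-sample choice of $\gamma_n$ are not addressed here.

## Appendix: Proofs

The positive constants $c,C$ and $\alpha\in(0,1)$ do not depend on $n$ and may change between occurrences. The letter $I$ denotes an interval of integers. An *end piece* of $T_j$ is an initial or terminal subinterval, possibly empty. Put $a_n=(n\log\log n)^{1/2}$ and $q(z)=\min(z^2,|z|)$. Besides standard inequalities and the ergodic theorem, we use four published results.

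- **(F1)** The partial sums of a stationary, ergodic, square integrable martingale difference sequence are $O(a_n)$ almost surely [22].
- **(F2)** If the entries of a martingale difference array are bounded by constants tending to zero, and the sum of their conditional variances tends in probability to a constant $s^2$, then the row sums converge in law to $N(0,s^2)$ [11, Corollary 3.1].
- **(F3)** Finite convex functions on $\mathbb R^{d+1}$ that converge on a dense set to a finite convex function converge uniformly on compact sets [20, Theorem 10.8].
- **(F4)** Let $(A_t,C_t)$ be independent, identically distributed pairs of bounded positive variables, with $\log A_t$ nonarithmetic and $EA_t^\kappa=1$ for some $\kappa>0$. The stationary solution of $y_t=A_ty_{t-1}+C_t$ satisfies $P(y_t>x)\sim cx^{-\kappa}$ with $c>0$ [14], [10, Theorem 4.1].

The assumptions of Theorem 4.1 are in force in Lemmas A.1–A.6. Let
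$$D_n=\sum_j\sum_{t\in T_j}|W_t-W_{j,t}|,$$
and let $D_n'$ be the same sum without the first $\lceil\sqrt n\rceil$ indices of each $T_j$.

**Lemma A.1.** *We have $D_n=O_P(1)$, and $D_n'\to0$ almost surely. Under (M$_r$) with $r\in\{1,2\}$, also $D_n=o(n^{1/r})$ almost surely.*

*Proof.* Let $\Pi_j(k,t)=A_j(u_t)\cdots A_j(u_{k+1})$. For $k=k_{j-1}^0$ and $t\in T_j$,
$$W_t-W_{j,t}=\Pi_j(k,t)(W_k-W_{j,k}),$$
and the two factors are independent. Induction on $j$ gives $E|W_t-W_{j,t}|\le C\alpha^{t-k}$. Hence $ED_n\le C$ and $\sum_nED_n'<\infty$, which proves the first two claims.

The contribution of $T_1$ to $D_n$ is bounded by a finite random variable. For $j\ge2$ we have $|W_k-W_{j-1,k}|\le D_n'\le1$ eventually. The contribution of $T_j$ is then at most
$$\xi_k=(1+|W_{j-1,k}|+|W_{j,k}|)\sum_{t>k}\|\Pi_j(k,t)\|.$$
The sequence $(\xi_k)$ is stationary with finite $r$th moment, so $\xi_k=o(k^{1/r})$ by the Borel–Cantelli lemma. ∎

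**Lemma A.2.** *Let $\phi$ be Lipschitz and $\bar\phi=E\phi(W_{j,0})$. If $\bar\phi>0$, the maximum of $-\sum_{t\in I}\phi(W_t)$ over the end pieces of $T_j$ is $O_P(1)$. Under (M$_2$), for any value of $\bar\phi$,*
$$\max_{I\subset T_j}\Big|\sum_{t\in I}\{\phi(W_t)-\bar\phi\}\Big|=O(a_n)\quad\text{almost surely}.$$

*Proof.* By Lemma A.1 we may replace $W_t$ by $W_{j,t}$. The first claim follows from stationarity and the ergodic theorem, applied forward and backward in time.

For the second, let $W_s^w$ follow regime $j$ from $W_0^w=w$. Comparison with the stationary solution gives
$$|E\phi(W_s^w)-\bar\phi|\le C\,\mathrm{Lip}(\phi)\,\alpha^s(1+|w|).\tag{A.1}$$
This bound needs only (M$_1$). Thus $\Phi(w)=\sum_{s\ge0}\{E\phi(W_s^w)-\bar\phi\}$ satisfies $|\Phi(w)|\le C(1+|w|)$, and
$$\phi(W_{j,t})-\bar\phi=\Phi(W_{j,t})-E\{\Phi(W_{j,t+1})\mid\mathcal F_t\}.$$
Under (M$_2$), the partial sums are therefore a martingale covered by (F1), plus boundary terms that are $o(\sqrt n)$ almost surely. ∎

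Let $e_{j,t}=y_{j,t}-X_{j,t}'\beta_j$ and $\psi_t=\tau-\mathbf 1(u_t<\tau)$. By (Q), $e_{j,t}$ has the sign of $u_t-\tau$. Knight's identity gives
$$G_{j,I}(h):=\sum_{t\in I}\{\rho(e_{j,t}-X_{j,t}'h)-\rho(e_{j,t})\}=-h'S_{j,I}+R_{j,I}(h),$$
where
$$S_{j,I}=\sum_{t\in I}X_{j,t}\psi_t,\qquad R_{j,I}(h)=\sum_{t\in I}\chi(e_{j,t},X_{j,t}'h),\qquad\chi(e,z)=\int_0^z\{\mathbf 1(e<s)-\mathbf 1(e<0)\}\,ds.$$
Note that $0\le\chi(e,z)\le|z|$, and that $\chi(e,z)\ge|z|-|e|$ if $ez>0$.

Put $S_n^*=\max_j\max_{I\subset[1,n]}|S_{j,I}|$. Almost surely, $S_n^*=o(n)$ by the ergodic theorem, and $S_n^*=O(a_n)$ under (M$_2$) by (F1). Discarding the terms with $|X_{j,t}|>x$ preserves the martingale property. Doob's inequality therefore gives, for $x\ge1$,
$$P\Big(\max_{I\subset[1,n]}|S_{j,I}|>2x\Big)\le\frac{nE\min(|X_{j,0}|^2,x^2)}{x^2}\le\frac{Cnv_j(x)}{x^2}.\tag{A.2}$$

**Lemma A.3.** *For each $\eta>0$ there is $c>0$ such that, eventually, $R_{j,I}(h)\ge cnq(|h|)-c$ for all $j$, all $h$ and all $I\subset[1,n]$ with $|I|\ge\eta n$.*

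*Proof.* Strict monotonicity makes the law of $y_{j,t}$ given $\mathcal F_{t-1}$ nonatomic. Hence the coordinates of $X_{j,0}$ satisfy no linear relation, and its support contains $d+1$ linearly independent points. Choose small balls around these points. There is then $c_1>0$ such that, for each $h$, one of the balls $\mathcal B$ and a sign $\varsigma$ satisfy $\varsigma x'h\ge2c_1|h|$ for all $x\in\mathcal B$.

By (Q), there is $0<c_2<\min(\tau,1-\tau)$ such that, for $s\le1$, the conditions
$$X_{j,t}\in\mathcal B,\qquad0<\varsigma(u_t-\tau)\le c_2s$$
imply $0<\varsigma e_{j,t}\le c_1s$. Let $N$ count the $t\in I$ satisfying both conditions, and let $N_0$ count those satisfying the first. Successive conditioning gives $E\exp(-N+c_2sN_0/2)\le1$. By a union bound and the Borel–Cantelli lemma, eventually
$$N\ge c_2sN_0/2-4\log n$$
for all intervals, balls, signs and $s=2^{-l}\in[n^{-1/2}/2,1]$. The ergodic theorem gives $N_0\ge cn$ uniformly over $|I|\ge\eta n$, so $N\ge cns$.

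If $|h|\ge n^{-1/2}$, choose such an $s$ with $s\le\min(|h|,1)<2s$. Each counted index contributes at least $c_1|h|$ to $R_{j,I}(h)$, which proves the bound. For smaller $h$ it follows from $R_{j,I}\ge0$. ∎

For $t\in T_j$, put $g_t(b)=\rho(y_t-X_t'b)-\rho(y_t-X_t'\beta_j)$. For $I\subset T_j$, the sum $\sum_{t\in I}g_t(\beta_j+h)$ differs from $G_{j,I}(h)$ by at most $C(1+|h|)D_n$. So eventually, for all such $I$ and all $h$,
$$\sum_{t\in I}g_t(\beta_j+h)\ge cnq(|h|)\mathbf 1(|I|\ge\eta n)-|h|S_n^*-C(1+|h|)D_n-C.\tag{A.3}$$
Let $J_i$, $\hat b_i$ and $\widehat{\mathrm{pen}}$ be the segments, coefficients and penalty of the selected model. Comparison with the true model, whose penalty is $\mathrm{pen}^0$, gives
$$\sum_i\sum_{t\in J_i}g_t(\hat b_i)\le\mathrm{pen}^0-\widehat{\mathrm{pen}}\le C\log n.\tag{A.4}$$
Let $j(i)$ maximize $|J_i\cap T_j|$ over $j$.

**Lemma A.4.** *The following hold whether or not $m^0$ is known.*

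*(i) Almost surely, $\max_i|\hat b_i-\beta_{j(i)}|\to0$ and $\max_i|J_i\setminus T_{j(i)}|=o(n)$. Eventually, $i\mapsto j(i)$ is nondecreasing and onto, and $\hat p_i\ge p^0_{j(i)}$.*

*(ii) Eventually, if $(\hat m,\hat p)\ne(m^0,p^0)$, then $\widehat{\mathrm{pen}}$ exceeds the penalty of every admissible model with $m^0$ breaks and orders $p^0$ by at least $\frac12\log_2n-C$.*

*(iii) There are $\delta_0,c>0$ and variables $0\le\zeta_n=O_P(1)$ such that*
$$\sum_{t\in I}\{g_t(\bar b)-g_t(b)\}\ge c|I|-\zeta_n$$
*whenever $I$ is an end piece of $T_j$, $|l-j|=1$, $|b-\beta_j|\le\delta_0$ and $|\bar b-\beta_l|\le\delta_0$. Under (M$_2$), $\zeta_n=O(a_n)$ almost surely.*

*Proof.* (i) The number of nonempty sets $J_i\cap T_j$ is bounded, and $|J_i\cap T_{j(i)}|\ge\epsilon n/(m^0+1)$. Insert (A.3) in (A.4) and use $S_n^*+D_n=o(n)$. For every $\eta>0$ this gives, almost surely,
$$\sum_{i,j:\,|J_i\cap T_j|\ge\eta n}q(|\hat b_i-\beta_j|)\le o(1)\big(1+\max_i|\hat b_i|\big).$$
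Since $q$ grows linearly, the $\hat b_i$ are bounded, and so the left side tends to zero. In particular $\hat b_i-\beta_{j(i)}\to0$, which forces $\hat p_i\ge p_{j(i)}^0$. By (3.2), $J_i$ eventually has fewer than $\eta n$ points in either neighbour of $T_{j(i)}$. As $\eta$ is arbitrary, $|J_i\setminus T_{j(i)}|=o(n)$. The map $j(\cdot)$ is nondecreasing by construction, and it is onto because at most $M_0+1$ segments cover each $T_j$.

(ii) Uniformly over admissible models, $\mathrm{pen}=\frac12\sum_i(p_i+3)\log_2n+O(1)$. Now apply (i).

(iii) Define the Lipschitz function
$$\phi(W_t)=\rho(y_t-X_t'\beta_l)-\rho(y_t-X_t'\beta_j)-2\delta_0|X_t|-c.$$
Then $g_t(\bar b)-g_t(b)\ge c+\phi(W_t)$. Under the stationary law of regime $j$, the difference of the two losses has mean $E\chi(e_{j,0},X_{j,0}'(\beta_l-\beta_j))$. This is positive by Lemma A.3 and the ergodic theorem. Hence $\bar\phi>0$ for small $\delta_0$ and $c$, and Lemma A.2 applies. ∎

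Write $\mathcal E_n=\{\hat m=m^0\}$. On this event, $j(i)=i$ eventually. Moving the estimated breaks to the true ones while keeping the coefficients, we obtain from (iii)
$$\sum_j\sum_{t\in J_j}g_t(\hat b_j)\ge\sum_j\sum_{t\in T_j}g_t(\hat b_j)+c\sum_j|\hat k_j-k_j^0|-m^0\zeta_n.\tag{A.5}$$

For the next two lemmas, fix $j$ and write $T=T_j$, $S_I=S_{j,I}$ and $v=v_j$. Let $T^*$ be the middle third of $T$. An index $k$ splits $T$ into $T^-=T\cap[1,k]$ and $T^+=T\setminus T^-$. Put
$$U_k=S_{T^-}-\frac{|T^-|}{|T|}S_T,$$
and let $U^*$ be the maximum of $|U_k|$ over the splits with $|T^\pm|\ge\epsilon n$.

**Lemma A.5.** *Let $m^0$ be unknown, let $M_0>m^0$, and let regime $j$ satisfy (H). Suppose that, along a sequence of sample sizes, numbers $\sigma=\sigma_n$ satisfy $\sigma=o(n)$, $n\log n=O(\sigma^2)$ and $\max_{I\subset[1,n]}|S_I|=O_P(\sigma)$. Along this sequence:*

*(i) $\mathbf 1_{\mathcal E_n}(U^*)^2\le Cn\log n+o_P(\sigma^2)$.*

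*(ii) If $n\log n=o(\sigma^2)$, then $\mathbf 1_{\mathcal E_n}\sum_{t\in T^*}y_{j,t-1}^2=o_P(\sigma^2)$.*

*Proof.* (i) Conditions (Q) and (H) give $f(0|x)\ge c/|x|$, so $H$ is positive definite. Put $\delta=\sigma/n$, fix $h$, and let $\xi_t=\delta^{-2}\chi(e_{j,t},\delta X_{j,t}'h)$. By (H) and dominated convergence,
$$E(\xi_t\mid\mathcal F_{t-1})\to\tfrac12f(0|X_{j,t})(X_{j,t}'h)^2\quad\text{in }L^1.$$
Consider the martingale with increments $\xi_t-E(\xi_t\mid\mathcal F_{t-1})$. The increments with $|X_{j,t}|>K$ have total $L^1$ norm at most $n|h|^2E\{\bar f(X_{j,0})|X_{j,0}|^2\mathbf 1(|X_{j,0}|>K)\}$. For the others, $0\le\xi_t\le K|h|/\delta$, so their total variance is $O(n/\delta)=o(n^2)$. Apply Doob's inequality and the ergodic theorem, and then let $K\to\infty$. This yields
$$\max_{I\subset[1,n],\,|I|\ge\epsilon n}\Big|\frac{R_{j,I}(\delta h)}{|I|\delta^2}-\frac12h'Hh\Big|\to0\quad\text{in probability}.$$
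Every subsequence has a further one along which this holds almost surely for all rational $h$. There, (F3) applies to any choice of intervals $I=I_n$. The convergence in probability is therefore uniform over bounded sets of $h$.

By Lemma A.3, the minimizers of $G_{j,I}$ are $O_P(\delta)$ uniformly in $I$. By (A.3), those of $\sum_{t\in I}g_t$ are eventually bounded. Since $D_n=O_P(1)$, it follows that, uniformly over $I\subset T$ with $|I|\ge\epsilon n$,
$$\mathcal L(I):=\min_b\sum_{t\in I}g_t(b)=-\frac{S_I'H^{-1}S_I}{2|I|}+o_P(\sigma^2/n).$$
Consequently,
$$\mathcal L(T)-\mathcal L(T^-)-\mathcal L(T^+)=\frac{|T|}{2|T^-||T^+|}U_k'H^{-1}U_k+o_P(\sigma^2/n).\tag{A.6}$$
On $\mathcal E_n$, compare the selected model with the one that has the true breaks and the extra break $k$, uses order $d$ on $T^\pm$, and keeps $\hat p_l,\hat b_l$ on $T_l$ for $l\ne j$. This model is admissible and has penalty at most $C\log n$. By (A.5), the left side of (A.6) is then at most $C\log n+m^0\zeta_n$. This proves (i).

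(ii) Fix $\eta>0$, and choose $K$ with $P(|S_T|>K\sigma)\le\eta$. Cut $T^*$ into $\nu$ blocks of length at most $|T|/\nu$. Let $F$ be the event that $|S_I|\le z:=2K\sigma/\nu$ for every subinterval $I$ of a block. For $I=(k,l]$ we have $S_I=U_l-U_k+|I|S_T/|T|$. Hence (i) gives $\limsup P(\mathcal E_n\setminus F)\le\eta$.

Let $\tau_*=\min(\tau,1-\tau)$. In each block, add the terms $y_{j,t-1}\psi_t$ one at a time. Stop once the sum exceeds $z$ in modulus, or once the next coefficient $y_{j,t-1}$ exceeds $z/\tau_*$ in modulus. This rule is predictable and produces a martingale bounded by $z+z/\tau_*$. Its variance is $\tau(1-\tau)$ times the expected sum of the included $y_{j,t-1}^2$. On $F$ all terms are included, because $|\psi_t|\ge\tau_*$. Therefore
$$E\Big(\mathbf 1_F\sum_{t\in T^*}y_{j,t-1}^2\Big)\le C\nu z^2\le CK^2\sigma^2/\nu.$$
Apply Markov's inequality, and let $n\to\infty$, then $\nu\to\infty$, then $\eta\to0$. ∎

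Call $x\ge1$ a *peak* if $v(Kx)\le2Kv(x)$ for all $K\ge1$. Put $V_I(x)=\sum_{t\in I}\min(y_{j,t-1}^2,x^2)$, so that $EV_I(x)=|I|v(x)$.

**Lemma A.6.** *If the $\sigma_n$ are peaks and $nv(\sigma_n)=O(\sigma_n^2)$, then $\max_{I\subset[1,n]}|S_I|=O_P(\sigma_n)$. Moreover, $\operatorname{Var}V_I(x)\le C|I|x^2v(x)$ for all $I$ and all peaks $x$.*

*Proof.* At $x=K\sigma_n$ the bound (A.2) is at most $C/K$, which gives the first claim.

Let $\phi_t=\min(y_{j,t}^2,x^2)$. As a function of $W_{j,t}$, it is bounded by $x^2$ and is $2x$-Lipschitz. By (A.1),
$$\sum_{s\ge0}|E(\phi_s\mid\mathcal F_0)-v(x)|\le\sum_{s\ge0}\min\{x^2,Cx\alpha^s(1+|W_{j,0}|)\}\le Cx^2\{1+\log^+(|W_{j,0}|/x)\}.$$
Multiplying by $\phi_0$ and taking expectations bounds the sum of the covariances. Thus
$$\operatorname{Var}V_I(x)\le C|I|x^2\{v(x)+x^2E\log^+(|W_{j,0}|/x)\}.$$
Since $P(|W_{j,0}|>z)\le(d+1)v(z)/z^2$, at a peak we have
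$$E\log^+(|W_{j,0}|/x)=\int_1^\infty P(|W_{j,0}|>Kx)\frac{dK}K\le\frac{2(d+1)v(x)}{x^2}.\qquad∎$$

The last lemma concerns the self-weighted loss and uses no stationary solution.

**Lemma A.7.** *Under (N) and (3.5), eventually*
$$\sum_{t\in I}\frac{g_t(\beta_j+h)}{|X_t|}\ge c|I|\min(|h|_*^2,1)-CB_n\log n$$
*for all $j$, all $I\subset T_j$ and all $|h|\le2B_n$.*

*Proof.* Fix $j$, $I$ and $h$. Put $z_t=X_t'h/|X_t|$ and $\xi_t=g_t(\beta_j+h)/|X_t|$.

*Step 1: the noise.* We have $|\xi_t|\le|z_t|$ and $\xi_t=-z_t\psi_t+\chi(e_t,z_t)$, where $e_t=X_t'\{\theta_j(u_t)-\beta_j\}/|X_t|$. By (N), $e_t$ has the sign of $z_t$ and $|e_t|\le|z_t|/2$ whenever $0<\operatorname{sgn}(z_t)(u_t-\tau)\le c\min(|z_t|,1)$. Hence $E(\xi_t\mid\mathcal F_{t-1})\ge c_0q(z_t)$ for some $c_0>0$. Since $z_t^2\le2B_nq(z_t)$, Hoeffding's lemma with $a=c_0/(2B_n)$ gives
$$E(e^{-a\xi_t}\mid\mathcal F_{t-1})\le\exp\{-ac_0q(z_t)+a^2z_t^2/2\}\le\exp\{-ac_0q(z_t)/2\}.$$
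So, for any $x>0$, with probability at least $1-e^{-x}$,
$$\sum_{t\in I}\xi_t\ge\frac{c_0}2\sum_{t\in I}q(z_t)-CB_nx.\tag{A.7}$$

*Step 2: the regressors.* We claim that, if $t,\dots,t+d\in T_j$,
$$P(|z_{t+d}|\ge c|h|_*\mid\mathcal F_{t-1})\ge5^{-d}.\tag{A.8}$$
Let $s_l=1+y_{l-1}+\dots+y_{l-p_j^0}$. If $u_l\in[1/5,4/5]$, the active coefficients lie between positive constants, so $y_l$ and $s_{l+1}$ are both comparable to $s_l$. Thus there is $C_1\ge1$ such that, when $u_t,\dots,u_{t+d-1}\in[1/5,4/5]$,
$$s_l\ge s_t/C_1,\quad y_l\le C_1s_t\quad(t\le l<t+d),\qquad|X_{t+d}|\le C_1s_t.$$
Choose $c_1\in(0,1]$ below $\theta_{j,i}(3/5)-\theta_{j,i}(2/5)$ for all $i\le p_j^0$, and put $\omega=c_1/(4C_1^2)$. Let $i\in\{1,\dots,d\}$ maximize $|h_i|(\omega/d)^i$. Then
$$|h_i|\ge(\omega/d)^d|h|_*,\qquad\sum_{1\le k<i}|h_k|\le\omega|h_i|.$$
With $l=t+d-i$, write
$$X_{t+d}'h=\Xi+h_iy_l+\sum_{1\le k<i}h_ky_{t+d-k},$$
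where $\Xi$ is $\mathcal F_{l-1}$-measurable.

Suppose that $u_t,\dots,u_{l-1}\in[1/5,4/5]$. The values of $y_l$ for $u_l\in[1/5,2/5]$ and for $u_l\in[3/5,4/5]$ are at least $c_1s_t/C_1$ apart. Throughout one of these two intervals, therefore, $|\Xi+h_iy_l|\ge c_1|h_i|s_t/(2C_1)$. If $u_l$ falls in that interval and $u_{l+1},\dots,u_{t+d-1}\in[1/5,4/5]$, the last sum has modulus at most $c_1|h_i|s_t/(4C_1)$. Then $|z_{t+d}|\ge\omega|h_i|$, which proves (A.8).

*Step 3: uniformity.* The interval $I$ contains $\nu=\lfloor|I|/(d+1)\rfloor$ disjoint blocks of length $d+1$. Let $N$ count the blocks in which the event in (A.8) occurs. Successive conditioning gives $Ee^{-N}\le e^{-c\nu}$, so $N\ge c\nu-x$ with probability at least $1-e^{-x}$. Also, $\sum_{t\in I}q(z_t)\ge cN\min(|h|_*^2,1)$.

Combine this with (A.7) for all $j$, all $I$ and all $h$ in a $1/n$-net of the ball of radius $2B_n$. The number of such triples is polynomial in $n$. For $x=C\log n$ with $C$ large, the total failure probability is at most $n^{-2}$. Both sides of the asserted inequality are $Cn$-Lipschitz in $h$, so it extends from the net to the ball. The Borel–Cantelli lemma completes the proof. ∎

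*Proof of Proposition 2.1.* As in Lemma A.3, $EX_tX_t'$ is positive definite. Hence $Ey_t^2<\infty$ implies $E|\theta(u_1)|^2<\infty$. Let $\Gamma$ be the covariance matrix of $W_t$, and define $\mathcal T(Z)=E\{A(u_1)ZA(u_1)'\}$. Centering the recursion gives
$$\Gamma=\mathcal T(\Gamma)+s^2\iota\iota',\qquad s^2=\operatorname{Var}\{(EX_t)'\theta(u_1)\},$$
and $s^2>0$ by strict monotonicity. Iteration shows that $\sum_k\mathcal T^k(\iota\iota')$ converges. The vectors $A(u_k)\cdots A(u_1)\iota$, $k=0,\dots,d$, form a unit triangular matrix, so $\sum_{k=0}^d\mathcal T^k(\iota\iota')$ is positive definite. As $\mathcal T$ preserves the semidefinite order, $\mathcal T^k(\mathrm{Id})\to0$. Taking traces gives (M$_2$).

If $H$ is nonsingular, then $f(0|x)>0$ for a spanning set of values $x$. For each of them, inversion of the conditional distribution function gives $x'\{\theta(u)-\theta(\tau)\}=O(|u-\tau|)$. This proves (Q). ∎

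*Proof of Theorem 4.1.* Lemma A.4(i) shows that $\hat m\ge m^0$ eventually, and that $\hat k_j-k_j^0=o(n)$ almost surely on $\mathcal E_n$. On that event, moving the breaks to $k^0$ changes the penalty by at most $C$. Optimality and (A.5) then give
$$\sum_j|\hat k_j-k_j^0|\le C(1+\zeta_n)=O_P(1).$$
This proves (a). It remains to identify $\hat m$ and $\hat p$ in (b) and (c).

For $0\le z\le cn$ we have $\inf_h\{cnq(|h|)-z|h|\}\ge-z^2/(4cn)$. Use this together with (A.3) on each $J_i\cap T_{j(i)}$. The set $J_i\setminus T_{j(i)}$ consists of at most two end pieces of neighbouring true segments. Lemma A.4(iii) applies to them, with $\bar b=\hat b_i$ and $b$ the true coefficient vector. Thus (A.4) yields, eventually,
$$\widehat{\mathrm{pen}}-\mathrm{pen}^0+c\sum_i|J_i\setminus T_{j(i)}|\le C\{(S_n^*)^2/n+D_n+\zeta_n+1\}.\tag{A.9}$$
Under (4.1), taking $x=\eta\sqrt{n\log n}$ in (A.2) for arbitrary $\eta>0$ shows that $S_n^*=o_P(\sqrt{n\log n})$. The right side of (A.9) is then $o_P(\log n)$, and Lemma A.4(ii) proves (b).

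Now assume (M$_2$). All bounds below hold almost surely. By (A.9), $|J_i\setminus T_{j(i)}|=O(a_n)$. Let $J_i^\circ$ be $J_i\cap T_{j(i)}$ without the first $\lceil\sqrt n\rceil$ points of $T_{j(i)}$. Then $J_i\setminus J_i^\circ$ consists of at most three intervals of length $O(a_n)$, each inside a true segment. Lemma A.2 gives $\sum_{t\in J_i\setminus J_i^\circ}|X_t|=O(a_n)$. With $h=\hat b_i-\beta_{j(i)}\to0$, Lemmas A.1 and A.3 imply
$$\begin{aligned}\sum_{t\in J_i}\{\rho(y_t-X_t'\hat b_i)-\rho(y_t-X_t'\beta_{j(i)})\}&\ge G_{j(i),J_i^\circ}(h)-CD_n'-O(a_n)|h|\\&\ge cn|h|^2-O(a_n)|h|-C\ \ge\ -O(\log\log n).\end{aligned}$$
For each $j$, merge the $J_i$ with $j(i)=j$, and give their union the order $p_j^0$ and the coefficients $\beta_j$. The resulting model is admissible, and its loss exceeds that of the selected model by at most $O(\log\log n)$. If $(\hat m,\hat p)\ne(m^0,p^0)$, its penalty is smaller by at least $\frac12\log_2n-C$. For large $n$ this contradicts optimality, which proves (c). ∎

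*Proof of Theorem 4.2.* Let regime $j$ satisfy (H) and $\ell:=\limsup_{x\to\infty}v(x)/\log x>0$. Since $\hat m\ge m^0$ eventually, it suffices to derive a contradiction from $P(\mathcal E_n)\to1$.

*Case 1: $\ell=\infty$.* Let $x\to\infty$ along a sequence with $v(x)/\log x\to\infty$. The function $v$ is continuous, and $v(z)/z\to0$ because the mean is finite. So $v(z)/z$ attains its maximum over $[x,\infty)$ at some $\sigma$, and $\sigma$ is a peak. As $z/\log z$ increases for $z\ge e$, we have $v(\sigma)/\log\sigma\ge v(x)/\log x\to\infty$.

For a constant $\Lambda$, take the sample size $n=\lfloor\Lambda\sigma^2/v(\sigma)\rfloor$. Then $\sigma=o(n)$ and $n\log n=o(\sigma^2)$. Lemmas A.6 and A.5(ii) give $V_{T^*}(\sigma)=o_P(\sigma^2)$. On the other hand, $EV_{T^*}(\sigma)\ge c\Lambda\sigma^2$. By Lemma A.6 and Chebyshev's inequality, $V_{T^*}(\sigma)$ falls below half its mean with probability at most $C/\Lambda$. For large $\Lambda$ this is a contradiction.

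*Case 2: $\ell<\infty$.* Let $x\to\infty$ along a sequence with $v(x)/\log x\to\ell$. Put $\sigma=x\log x$ and $n=\lfloor\sigma^2/v(\sigma)\rfloor$. Monotonicity of $v$ and the definition of $\ell$ give
$$v(x)\sim v(\sigma/2)\sim v(\sigma)\sim\ell\log\sigma,\qquad\sigma^2\sim(\ell/2)\,n\log n.$$
Uniformly in $K\ge1$, we have $v(Kx)\le\{\ell+o(1)\}(\log x+\log K)$. Hence $x$ is a peak once it is large, and the same holds for $\sigma$. By Lemmas A.6 and A.5(i), there is a constant $C$ with
$$P(U^*\le C\sigma)\to1.\tag{A.10}$$

Let $k$ be the midpoint of $T$. The lag-one coordinate of $U_k$ is $\sum_{t\in T}c_ty_{j,t-1}\psi_t$, with deterministic $c_t=\pm\frac12+O(1/n)$. Write $y^{[z]}$ for $y$ clipped to $[-z,z]$. Then
$$nP(|y_{j,0}|>\sigma)\le\frac{4n\{v(\sigma)-v(\sigma/2)\}}{3\sigma^2}\to0,\qquad nE\big(y_{j,0}^{[\sigma]}-y_{j,0}^{[x]}\big)^2\le n\{v(\sigma)-v(x)\}=o(\sigma^2).$$
The coordinate therefore equals $\sum_{t\in T}c_ty_{j,t-1}^{[x]}\psi_t+o_P(\sigma)$. The martingale increments in this sum are bounded by $x=o(\sigma)$. Their conditional variances add up to $\{\tau(1-\tau)/4+o(1)\}V_T(x)$. Lemma A.6 gives $\operatorname{Var}V_T(x)=O(x^2\sigma^2)=o(\sigma^4)$, so $V_T(x)/\sigma^2\to\lambda_j^0-\lambda_{j-1}^0$ in probability. By (F2), the lag-one coordinate of $U_k/\sigma$ has a nondegenerate normal limit. This contradicts (A.10).

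The equivalence now follows from Theorem 4.1(b). ∎

*Proof of Corollary 4.1.* Stack the coefficient vectors of the $L$ levels, and let $g_t$ be the weighted sum of the $L$ excess losses. The stacked true vectors satisfy (3.2). For $h=(h^{(1)},\dots,h^{(L)})$ we have $\sum_lq(|h^{(l)}|)\ge q(|h|)/L$. So Lemma A.3 and (A.3) hold for the stacked problem, with $S_n^*$ a weighted sum over the levels. In Lemma A.4(iii), the mean loss difference is a sum of nonnegative terms, at least one of which is positive. The penalty is only multiplied by the sum of the weights. The proofs of Lemma A.4 and Theorem 4.1 therefore apply unchanged. ∎

*Proof of Corollary 4.2.* For these regimes, (M$_r$) is equivalent to $\int_0^1\theta_{j,1}^r<1$, and (Q) holds because $y_{j,t}\ge0$. Theorem 4.1(c) gives (a).

The conditional density at the $u$th quantile is $1/\{\dot\theta_{j,0}(u)+\dot\theta_{j,1}(u)y_{j,t-1}\}$, where dots denote derivatives. It is continuous in $u$ and at most $C/(1+y_{j,t-1})$. Since $y_{j,t}\ge\theta_{j,1}(0)y_{j,t-1}$, we have $|X_{j,t}|\le C(1+y_{j,t-1})$. Hence (H) holds.

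Let $\mu\ge1$, and consider a regime attaining the maximum. There is $\kappa\in(1,2]$ with $\int_0^1\theta_{j,1}^\kappa=1$, so (F4) applies. If $\mu=1$, then $\kappa=2$ and
$$v(x)=\int_0^x2zP(y_{j,0}>z)\,dz\sim c\log x.$$
Theorem 4.2 gives (b).

If $\mu>1$, then $\kappa<2$ and $v(x)\sim cx^{2-\kappa}$, so all large $x$ are peaks. Lemmas A.6 and A.5(ii) apply along all $n$ with $\sigma=n^{1/\kappa}$. For fixed $\eta>0$ and large $n$, Lemma A.6 and Chebyshev's inequality give $V_{T^*}(\eta\sigma)\ge c\eta^{2-\kappa}\sigma^2$ with probability at least $1-C\eta^\kappa$. Therefore $\limsup_nP(\mathcal E_n)\le C\eta^\kappa$. Letting $\eta\to0$ proves (c). ∎

*Proof of Proposition 4.1.* The stated conditions hold because the coefficient functions are positive, smooth and increasing, the slopes are at most $1/2$, and $\xi_t=(1-u_t)^{-1/\kappa}$ satisfies $P(\xi_t>x)=x^{-\kappa}$ for $x\ge1$.

Put $a=n^{1/\kappa}$ and $Y=200a$. For $s\in(0.15n,0.2n]$ and $l\in(0.3n,0.35n]$, consider the event that

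- $\xi_s,\xi_l\in[Y,Y+a]$;
- $u_{s+1},u_{l+2}\le0.005$ and $u_{l+1}\in[0.99,0.995]$;
- the remaining $n-5$ variables $\xi_t$ have sum at most $a$.

The last sum divided by $a$ converges in law to a positive stable variable, whose support is $[0,\infty)$. Each of these events thus has probability at least $cn^{-2}$. They are disjoint for large $n$, so the probability of their union is bounded away from zero.

On one such event, put $z_s=z_l=Y$, $z_{l+1}=Y/2$, and $z_t=0$ otherwise. For $t\in T_j$,
$$|y_t-z_t|\le\tfrac12|y_{t-1}-z_{t-1}|+|\xi_t+\theta_{j,1}(u_t)z_{t-1}-z_t|.$$
For large $n$ the last terms sum to at most $8a$, so $\sum_t|y_t-z_t|\le16a$.

If $k_1>0.4n$, the first segment contains the five special indices and at least five others. For the series $(z_t)$, the sum of absolute residuals on this segment, with coefficients $(b_0,b_1)$, is then at least
$$Y\big(2+\tfrac32|b_1|+|\tfrac12-b_1|\big)\ge Y(5+|b_1|)/2.$$
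Passing to $(y_t)$ changes it by at most $16a(1+|b_1|)$, so it remains at least $5Y/2-16a=484a$.

In contrast, a break at $\lfloor n/4\rfloor$ with coefficients $(0,0)$ and $(0,1/2)$ gives a total of at most $9Y/4+24a=474a$. The check loss is half the absolute loss, and the penalties are $O(\log n)=o(a)$. Hence $\hat k_1\le0.4n$. ∎

*Proof of Theorem 4.3.* Work on the event of Lemma A.7. Let $J_i$, $\tilde b_i$ and $\widetilde{\mathrm{pen}}$ belong to the selected model, and put
$$Z=\sum_{i,j}|J_i\cap T_j|\min(|\tilde b_i-\beta_j|_*^2,1).$$
At most $\tilde m+m^0+1$ of the intersections are nonempty. Comparison with the true model gives
$$\gamma_n(\widetilde{\mathrm{pen}}-\mathrm{pen}^0)+cZ\le C(\tilde m+m^0+1)B_n\log n.\tag{A.11}$$
We have $\widetilde{\mathrm{pen}}\ge(\tilde m+1)\log_2n$, $\mathrm{pen}^0\le C\log n$ and $B_n=o(\gamma_n)$. It follows that $\tilde m\le C$ and $Z\le C\gamma_n\log n=o(\Delta_n)$.

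Let $i(j)$ maximize $|J_i\cap T_j|$ over $i$. Then $|J_{i(j)}\cap T_j|\ge c|T_j|$, so $|\tilde b_{i(j)}-\beta_j|_*\to0$. Hence $\tilde p_{i(j)}\ge p_j^0$. The map $i(\cdot)$ is nondecreasing, and it is strictly increasing because adjacent slopes differ. Thus $\tilde m\ge m^0$ and
$$\widetilde{\mathrm{pen}}-\mathrm{pen}^0\ge(\tilde m-m^0)\log_2n+\frac12\sum_j(\tilde p_{i(j)}-p_j^0)\log_2\Delta_n-C.\tag{A.12}$$
By (A.11), the left side is at most $o(\log n)$. This forces $\tilde m=m^0$ and $i(j)=j$. If $\Delta_n\ge n^c$, it also forces $\tilde p=p^0$.

Finally, (A.11) and (A.12) give $Z\le CB_n\log n+C\gamma_n\le CB_n\log n$. Since each $J_j$ meets $T_j$, the indices between $\tilde k_j$ and $k_j^0$ lie in $J_j\cap T_{j+1}$ or in $J_{j+1}\cap T_j$. Each of them contributes at least a positive constant to $Z$. Therefore $\max_j|\tilde k_j-k_j^0|\le CB_n\log n$. ∎
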